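# On the number of modes needed for unique multilinear decomposition with finite-alphabet loadings

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Sidiropoulos and Bro showed that an $F$-component multilinear model whose loading matrices have k-rank at least 2 is unique once it has $2F-1$ modes. For arbitrary complex loadings this number cannot be lowered. We show that for loadings from a two-letter alphabet, under the same k-rank assumption, the threshold is $(1+o(1))\log_2F$. The weights and the competing decompositions are unrestricted, and no genericity is assumed. For a fixed alphabet of $q$ letters, our sufficient condition and our counterexamples differ asymptotically by a factor less than 2. If every loading matrix has a non-zero constant row, or the alphabet consists of the $q$th roots of unity, the threshold has order $q\log F/\log q$, uniformly for $F\ge q$. For symmetric decompositions with a non-zero constant row, the threshold is found exactly when $F$ is a power of $q$.

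KEY WORDS: PARAFAC; multilinear decomposition; uniqueness; k-rank; Khatri–Rao product; finite alphabet; Plünnecke inequality

## 1. INTRODUCTION

Take the two sign vectors $\mathbf a=[1,1]^{\mathrm T}$ and $\mathbf b=[1,-1]^{\mathrm T}$. The matrix $\mathbf a\mathbf a^{\mathrm T}-\mathbf b\mathbf b^{\mathrm T}$ has zero diagonal, so it does not change when both vectors are multiplied by $\operatorname{diag}(c,1/c)$. Its decomposition is therefore not unique.

The same happens with $N$ modes, but the example grows quickly. The array

$$\sum_{\boldsymbol\sigma\in\{\pm1\}^N,\ \sigma_1=1}\sigma_1\cdots\sigma_N\;\boldsymbol\sigma^{\otimes N}\tag{1}$$

equals $2^{N-1}$ where its $N$ indices are distinct, and 0 elsewhere. This is Glynn's formula for the permanent [1]. Multiplying every $\boldsymbol\sigma$ by a non-scalar diagonal matrix of determinant 1 gives another decomposition. The example uses $2^{N-1}$ components, whereas about $N/2$ suffice when arbitrary loadings without proportional columns are allowed. We show that the exponential growth is unavoidable and that (1) has the right exponent.

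The general model is

$$\underline{\mathbf X}=\sum_{f=1}^F\lambda_f\,\mathbf a_f^{(1)}\otimes\cdots\otimes\mathbf a_f^{(N)}\tag{2}$$

with non-zero weights $\lambda_f$ and non-zero vectors $\mathbf a_f^{(\delta)}$, which form the columns of the loading matrices $\mathbf A^{(\delta)}$. Kruskal [2] proved the basic uniqueness theorem for $N=3$. Sidiropoulos and Bro [3] extended it to all $N$, and their Remark 3 observes that $N\ge2F-1$ modes suffice when every k-rank is at least 2. Derksen [4] showed that their inequality is sharp over $\mathbb C$.

Stronger criteria use more information. The reshaped Kruskal criterion [5] uses k-ranks of Khatri–Rao products. The criterion of Lovitz and Petrov [6] contains it and uses ranks of subsets of columns. For generic loadings, logarithmically many modes suffice [7], but a generic statement gives no guarantee on a finite alphabet.

The closest result for finite alphabets appears to be that of Chen and Moitra [8]: a mixture of $F$ subcubes is determined by its moments of order $O(\log F)$. There both competing mixtures are confined to the alphabet, and it is the distribution that is identified, rather than its components.

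For an alphabet $\Omega\subset\mathbb C$, let $N(\Omega,F)$ be the least number such that (2) is unique whenever it has at least that many modes, at most $F$ components, loadings in $\Omega$, and all k-ranks at least 2. For every two-letter alphabet we prove

$$\lfloor\log_2F\rfloor+2\ \le\ N(\Omega,F)\ \le\ \log_2F+O\big(\sqrt{\log F\,\log\log F}\big).\tag{3}$$

The upper bound needs a new uniqueness criterion. No reshaping of the Kruskal or Lovitz–Petrov conditions can bring its leading constant below $3/2$ (Remark 1).

Section 2 supplies definitions and four lemmas. Section 3 gives the criterion, the binary and $q$-ary theorems, the counterexamples, and two sharper results in special cases. Section 4 lists what remains open. The two special cases are proved in the Appendix.

## 2. PRELIMINARIES

We work over an arbitrary field $\mathbb K$, with $F\ge2$ and $q\ge2$.

### Definition 1

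The *k-rank* of a matrix is the largest $k$, not exceeding the number of columns, such that any $k$ columns are linearly independent. Model (2) is *irreducible* if $\underline{\mathbf X}$ has rank $F$. It is *unique* if every representation of $\underline{\mathbf X}$ as a sum of at most $F$ rank-1 arrays over $\mathbb K$ consists of the $F$ terms in (2).

### Definition 2

The model is *$q$-ary* if all entries of its loading matrices lie in a set $\Omega\subseteq\mathbb K$ of $q$ elements. A $q$-ary model is *regular* if at least one of the following holds:

- every loading matrix has a non-zero constant row;
- $\Omega$ is the group of $q$th roots of unity;
- $\Omega$ is a subfield of $\mathbb K$.

In particular, models with $\pm1$ loadings are regular. We use the following known result, in the form stated in Reference [6, Theorem 1].

### Theorem 1 (Kruskal; Sidiropoulos and Bro)

If $N\ge3$ and the k-ranks of the loading matrices sum to at least $2F+N-1$, then (2) is unique.

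The alphabet enters our general sufficient conditions only through the next lemma.

### Lemma 1 (linear forms with many zeros)

Let a matrix with entries in $\Omega$ have $n\ge2$ columns and k-rank at least 2. Then some linear form vanishes on at least $(n-1)/Q$ columns, but not on all of them, where one may take

1. $Q=q$ in each of the three regular cases;
2. $Q=q^2$ in general;
3. $Q=q(D-1)/(D-q)$ if $n>q^D$ for an integer $D>q$.

*Proof*

If there is a non-zero constant row, choose a non-constant row. Subtract the multiple of the constant row that cancels its most frequent value. This creates at least $n/q$ zeros. For roots of unity, first divide each column by its first entry.

Let $d\ge2$ be the rank. If $\Omega$ is a field, then $n\le M:=(q^d-1)/(q-1)$. A random non-zero $\Omega$-linear form on the $\Omega$-span of the columns vanishes on a given column with probability $(M-1)/(qM)$. Its expected number of zeros is thus at least $(n-1)/q$, and it never vanishes on all columns.

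For the other claims, choose $d$ independent rows. On the first two, some pair of values occurs in at least $n/q^2$ columns. A non-trivial combination of these two rows vanishes there, which proves claim 2.

The $d$ rows determine the columns, so $n\le q^d$, and $d>D$ in claim 3. In each column, the proportion of pairs of these rows that agree is at least

$$\frac{d^2/q-d}{d(d-1)}\ge\frac{D-q}{q(D-1)}.$$

Hence some difference of two of the rows has the required number of zeros. It is non-zero by independence. ■

For a set $P$ of components and a list $S$ of modes, with repetitions allowed, write

$$r_P(S):=\dim\operatorname{span}\Big\{\bigotimes_{\delta\in S}\mathbf a_f^{(\delta)}:f\in P\Big\}.$$

This is the rank of the columns $P$ of a Khatri–Rao product. Also put

$$\gamma(Q):=\frac{\ln Q}{Q-1}+\ln\frac Q{Q-1},\qquad\text{so that }\gamma(2)=2\ln2.$$

### Lemma 2 (rank deficiency of Khatri–Rao products)

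Let $Q\ge2$, and let $n_0\ge2$ and $s_0\ge1$ be integers. Assume that

- (a) $r_P(S)=|P|$ whenever $|P|\le n_0$ and $|S|\ge s_0$;
- (b) for every mode and every $P$ with $|P|>n_0$, some linear form vanishes on at least $(|P|-1)/Q$ of the columns in $P$, but not on all of them.

Let $|P|=n\ge1$ and $|S|=s_0+u$, with $u\ge0$. Then for every $\alpha>0$,

$$n-r_P(S)\le(n-1)\Big(\frac{n-1}{n_0-1}\Big)^{\alpha}\zeta^{-u},\qquad \zeta:=\frac{Q^{1+\alpha}-1}{(Q-1)^{1+\alpha}}.\tag{4}$$

In particular, for $\rho\ge\max\{1,(n-1)/(n_0-1)\}$,

$$r_P(S)=n\qquad\text{if }\big(Q/(Q-1)\big)^u>\rho,\tag{5}$$

$$n-r_P(S)\le n\exp\Big(-\frac{(\gamma(Q)u-\ln\rho)^2}{2u}\Big)\qquad\text{if }\gamma(Q)u>\ln\rho.\tag{6}$$

If all k-ranks are at least $k\ge2$, then (a) holds with $n_0=k$ and $s_0=1$. The proof uses the familiar device of splitting along a hyperplane. For powers of one binary matrix, related rank bounds appear in References [9,10]. Here the matrices may all differ.

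*Proof*

We use induction on $n$. If $n\le n_0$, the left side of (4) is zero. If $n>n_0$ and $u=0$, it is at most $n-1$, which suffices.

Otherwise choose $\delta\in S$ and a form $\ell$ as in (b). Split $P$ into its zero set $P_0$ and the remainder $P_1$. Both are non-empty. Applying $\ell$ in mode $\delta$ annihilates the columns $P_0$ and sends the columns $P_1$ to non-zero multiples of those for $S-\delta$. Therefore

$$r_P(S)\ge r_{P_0}(S)+r_{P_1}(S-\delta).\tag{7}$$

Put $y=(|P_1|-1)/(n-1)$. Then $0\le y\le1-1/Q$ and $|P_0|-1\le(1-y)(n-1)$. By induction, $n-r_P(S)$ is at most the right side of (4) multiplied by

$$(1-y)^{1+\alpha}+\zeta y^{1+\alpha}.$$

This function is convex and equals 1 at $y=0$ and at $y=1-1/Q$. Thus (4) holds.

Since $\zeta\ge(Q/(Q-1))^\alpha$, letting $\alpha\to\infty$ gives (5).

Finally, $\psi(\alpha):=\ln\zeta$ satisfies $\psi(0)=0$ and $\psi'(0)=\gamma(Q)$. With $x=Q^{1+\alpha}$,

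$$\psi''(\alpha)=-\frac{x\ln^2Q}{(x-1)^2}\ge-1,$$

because $\ln Q\le\ln x\le(x-1)/\sqrt x$. Hence $\ln\zeta\ge\gamma(Q)\alpha-\alpha^2/2$. Taking $\alpha=\gamma(Q)-(\ln\rho)/u$ gives (6). ■

### Lemma 3 (cancellation)

Suppose that the components of (2) are pairwise non-proportional and that a different representation has at most $F$ terms. Then there is a relation

$$\sum_{z\in\mathcal Z}\mu_z\,\mathbf z^{(1)}\otimes\cdots\otimes\mathbf z^{(N)}=0,\qquad\text{all }\mu_z\ne0,\tag{8}$$

among pairwise non-proportional rank-1 arrays. Here $\mathcal Z$ is the disjoint union of a non-empty set $\mathcal A$ of components and a set $\mathcal B$ of competing terms, with $|\mathcal B|\le|\mathcal A|$.

*Proof*

Subtract the two representations and collect proportional terms. Let $\mathcal A$ represent the surviving classes that contain a component, and $\mathcal B$ the other surviving classes. Each of the $F-|\mathcal A|$ cancelled components uses up at least one competing term, so $|\mathcal B|\le|\mathcal A|$. If $\mathcal A$ were empty, each component would be cancelled by exactly one term, and the representations would coincide. ■

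Regard $\mathbb K^{\mathcal Z}$ as an algebra of functions under pointwise multiplication. For subspaces $W$ and $V$, let $WV$ be the span of all products. For a function $h$, put

$$\Delta_W(h):=\dim(W+hW)-\dim W.$$

This is the rank of the map $W\to\mathbb K^{\mathcal Z}/W$ given by $w\mapsto hw$. It is therefore subadditive in $h$.

The next lemma adapts Petridis's proof of Plünnecke's inequality [11]. Versions of that inequality for dimensions are due to Lecouvey [12].

### Lemma 4 (nearly invariant subspaces)

Let $\mathbb K$ be infinite, $1\in V$ and $\tau\ge1$. For every subspace $W$ and every $g\in V^\tau$,

$$\Delta_W(g)\le2\tau\,(\dim WV-\dim W).$$

*Proof*

Write $\partial U=\dim UV-\dim U$ and $\varphi(U)=\partial U-(\dim U)/\tau$. Since $(U\cap Y)V\subseteq UV\cap YV$,

$$\varphi(U+Y)+\varphi(U\cap Y)\le\varphi(U)+\varphi(Y).$$

Also $\varphi(cU)=\varphi(U)$ whenever the function $c$ has no zeros.

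Choose $U$ to minimize $\varphi$ among the subspaces of $W$. Comparison with $W$ gives

$$0\le\dim W-\dim U\le\tau(\partial W-\partial U).\tag{9}$$

For any subspace $Y$ and any $c$ without zeros, $Y\cap cU$ is $c$ times a subspace of $U$. Minimality gives $\varphi(Y\cap cU)\ge\varphi(cU)$, and hence $\varphi(Y+cU)\le\varphi(Y)$.

The space $V^i$ is spanned by functions without zeros, because it contains the constants and $\mathbb K$ is infinite. Adding the corresponding spaces $cU$ one at a time shows that $\varphi(UV^i)\le\varphi(U)$. With $y_i=\dim UV^i-\dim U$, this reads

$$y_{i+1}\le(1+1/\tau)y_i+\partial U,\qquad y_0=0.$$

Thus $y_\tau\le(e-1)\tau\,\partial U\le2\tau\,\partial U$. Since $gU\subseteq UV^\tau$ and $U\subseteq W\cap UV^\tau$, inequality (9) gives

$$\Delta_W(g)\le(\dim W-\dim U)+y_\tau\le\tau(\partial W+\partial U)\le2\tau\,\partial W.\qquad■$$

## 3. MAIN RESULTS

We begin with a criterion that makes no reference to an alphabet. It asks that products of about half of the modes have nearly full rank.

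### Theorem 2 (uniqueness from nearly full rank)

Let $s,t\ge1$ and $N\ge2s+2$. Suppose that the $t$-fold Khatri–Rao power of $\mathbf A^{(1)}$ has full column rank. Suppose also that

$$r_P(S)\ge(1-\varepsilon)|P|$$

for every set $P$ of components and every set $S$ of $s$ distinct modes. If $\varepsilon<1/(4s+4t+8)$, then (2) is unique.

*Proof*

Enlarging the field preserves the hypotheses, so assume that $\mathbb K$ is infinite.

It suffices to treat $N=2s+2$ with arbitrary non-zero weights. Indeed, given a competitor with more modes, contract the extra modes with forms that vanish on no loading vector of either representation. The truncated terms must then match. They are linearly independent, since a dependence would allow one of them to be eliminated. Hence their factors in the extra modes match as well.

Suppose that uniqueness fails. The hypothesis on $\mathbf A^{(1)}$ makes the components pairwise non-proportional, so we have a relation (8). Put $n=|\mathcal A|$, so that $|\mathcal Z|\le2n$. In each mode, scale the vectors $\mathbf z^{(\delta)}$ so that one linear form equals 1 on all of them. Let $V_\delta\subseteq\mathbb K^{\mathcal Z}$ consist of the functions $z\mapsto\ell(\mathbf z^{(\delta)})$ with $\ell$ linear. Then $1\in V_\delta$.

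*Step 1: a nearly invariant subspace.* For a set $T$ of modes, put $W_T=\prod_{\delta\in T}V_\delta$. Its restriction to $\mathcal A$ has dimension $r_{\mathcal A}(T)$. By (8), $W_T$ and $W_{T^c}$ are orthogonal for the non-degenerate form $\sum_z\mu_zw(z)w'(z)$. Their dimensions therefore sum to at most $2n$, and

$$(1-\varepsilon)n\le\dim W_T\le(1+\varepsilon)n\qquad\text{for }s\le|T|\le s+2.\tag{10}$$

Fix $S=\{2,\ldots,s+2\}$ and $W=W_S$. Let $v\in V_\delta$. If $\delta\notin S$, then $W+vW\subseteq W_{S+\delta}$. If $\delta\in S$, then multiplication by $v$ maps the subspace $W_{S-\delta}$ of $W$ into $W$. In both cases (10) gives $\Delta_W(v)\le2\varepsilon n$.

As $1\notin S$, Lemma 4 and (10) give $\Delta_W(g)\le4(t+1)\varepsilon n$ for $g\in V_1^{t+1}$. By subadditivity,

$$\Delta_W(h)\le(4s+4t+6)\varepsilon n\qquad\text{for all }h\in E:=V_1^{t+1}+V_2+\cdots+V_N.\tag{11}$$

*Step 2: some $h\in E$ has zero set exactly $\mathcal A$.* By the hypothesis on $\mathbf A^{(1)}$, for each $a\in\mathcal A$ there is $L_a\in V_1^t$ equal to 1 at $a$ and 0 on the rest of $\mathcal A$. Fix $b\in\mathcal B$. We find an element of $E$ that vanishes on $\mathcal A$ but not at $b$.

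- Suppose $\mathbf b^{(1)}\ne\mathbf a^{(1)}$ for all $a\in\mathcal A$. If every $L_a(b)$ is zero, take $1-\sum_aL_a$. Otherwise choose $a$ with $L_a(b)\ne0$ and take $vL_a$, where $v\in V_1$ vanishes at $a$ but not at $b$.
- Suppose $\mathbf b^{(1)}=\mathbf a^{(1)}$ for some $a\in\mathcal A$. Then $v(b)\ne v(a)$ for some $v\in V_\delta$ with $\delta\ge2$. Take $v-\sum_{a'\in\mathcal A}v(a')L_{a'}$, whose value at $b$ is $v(b)-v(a)$.

Since $\mathbb K$ is infinite, a suitable linear combination $h$ of these functions is non-zero throughout $\mathcal B$. If $\mathcal B$ is empty, take $h=0$.

*Step 3: this $h$ violates (11).* Let $W^0$ be the subspace of $W$ vanishing on $\mathcal B$. It is the kernel of multiplication by $h$ on $W$. Since $hW$ vanishes on $\mathcal A$,

$$\dim(W+hW)\ge r_{\mathcal A}(S)+\dim hW=r_{\mathcal A}(S)+\dim W-\dim W^0.$$

The space $W^0$ is supported on $\mathcal A$ and is orthogonal to $W_{S^c}$. Hence $\dim W^0\le n-r_{\mathcal A}(S^c)\le\varepsilon n$. It follows that $\Delta_W(h)\ge(1-2\varepsilon)n$. Together with (11), this gives $1\le(4s+4t+8)\varepsilon$, a contradiction. ■

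For the next two theorems, assume that all k-ranks are at least $k\ge2$, and put

$$R:=\frac{F-1}{k-1}\ge1.$$

When all k-ranks equal $k$, Theorem 1 requires $N>2R$.

### Theorem 3 (uniqueness with binary loadings)

A regular binary model with all k-ranks at least $k\ge2$ is unique provided that

$$R\le2^{N-5}\exp\big(-\sqrt{N\ln(6N)}\big).\tag{12}$$

*Proof*

Condition (12) forces $N\ge6$. By Lemma 1, Lemma 2 applies with $Q=2$, $n_0=k$, $s_0=1$ and $\rho=R$. Since $2^{N-2}>R$, (5) shows that we may take $t=N-1$ in Theorem 2.

Put $u=\lfloor N/2\rfloor-2$ and $s=u+1$. Then $N-5\le2u<N$, so

$$\gamma(2)u-\ln R\ge\sqrt{N\ln(6N)}.$$

By (6), the rank hypothesis of Theorem 2 holds with some $\varepsilon<1/(6N)$. Finally, $2s+2\le N$ and $4s+4t+8\le6N$. ■

### Remark 1

Equation (5) and Theorem 1 already give uniqueness of these models for $N\ge2\lfloor\log_2R\rfloor+5$, by forming two groups of modes with full column rank. This is preferable for small $N$, but asymptotically it uses twice as many modes as (12).

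Better grouping cannot close the gap. Let $F=2^m$, and let every loading matrix consist of all sign vectors of length $m+1$ with first entry 1. A group of $s$ modes has rank $r(s)=\sum_{i\le s}\binom mi$. The reshaped Lovitz–Petrov criterion [6, Theorem 11], applied to the set of all components, requires groups of sizes $s_1\ge s_2\ge\cdots$ with

$$\sum_i\big(r(s_i)-1\big)\ge2F-1.$$

There must be at least three groups, and necessarily

$$N\,r(s_3)>F-r(s_2)=r(m-s_2-1).$$

If $N\le(3/2-\eta)m$ for a fixed $\eta>0$, then $s_3\le(1/2-\eta/3)m$ and $m-s_2\ge s_3+2\eta m/3$. Since $r(i+1)/r(i)\ge(m-i)/(i+1)$, the ratio $r(m-s_2-1)/r(s_3)$ grows exponentially in $m$. The criterion thus fails for large $m$, while Theorem 3 needs only $N=m+O(\sqrt{m\log m})$.

We now allow any finite alphabet.

### Theorem 4 (uniqueness with $q$-ary loadings)

Consider a $q$-ary model with all k-ranks at least $k\ge2$.

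1. If the model is regular, it is unique provided that
$$N\ge8(q-1)\big(\lceil\log_qR\rceil+1\big)+5.$$
2. Put $L=\max\{\ln R,2\}$. There is a constant $C_q$, depending only on $q$, such that the model, regular or not, is unique provided that
$$N\ge\frac{2L}{\gamma(q)}+C_q\sqrt{L\ln L}.$$

*Proof*

For claim 1, use (4) with $Q=q$, $n_0=k$, $s_0=1$ and $q^\alpha=2$. Then

$$\zeta\ge\frac{1-1/(2q)}{1-1/q}=1+\frac1{2(q-1)},$$

so $\zeta^{2(q-1)}\ge2$. Take $u=2(q-1)(\lceil\log_qR\rceil+1)$ and $s=u+1$. Since $R^\alpha=2^{\log_qR}$, we obtain $r_P(S)\ge(|P|+1)/2$ for non-empty $P$ and $|S|=s$.

Any product of $2s$ modes now has full column rank. To see this, split the modes into halves $S$ and $S'$. A dependence with support $P$ would give $r_P(S)+r_P(S')\le|P|$ by Sylvester's inequality, which is impossible. For $N\ge4s+1$, the model therefore has a three-way unfolding with k-ranks $F$, $F$ and at least 2. Theorem 1 proves claim 1.

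The same argument with $Q=q^2$ applies to every $q$-ary model. By enlarging $C_q$, we may thus assume in claim 2 that $L$ is large. Implied constants below depend only on $q$. Put

$$D=\lceil\sqrt L\rceil,\qquad n_0=\max\{k,q^D\},\qquad Q=\frac{q(D-1)}{D-q}=q+O(L^{-1/2}).$$

First apply (5) with the parameter triple $(q^2,k,1)$ in place of $(Q,n_0,s_0)$. Taking $\rho=e^L$ gives an exponent $t=O(L)$ for Theorem 2. Taking $\rho=q^D$ shows that hypothesis (a) of Lemma 2 holds for our new $n_0$, with some $s_0=O(\sqrt L)$. Hypothesis (b) holds for our new $Q$ by claim 3 of Lemma 1.

Now apply (6) with $\rho=e^L$ and

$$u=\Big\lceil\frac{L+2\sqrt{(L\ln L)/\gamma(q)}}{\gamma(Q)}\Big\rceil=\frac L{\gamma(q)}+O(\sqrt{L\ln L}).$$

For $s=s_0+u$ it gives $\varepsilon\le L^{-2+o(1)}$. Since $s+t=O(L)$, Theorem 2 applies for large $L$ whenever $N\ge2s+2$. ■

The following examples limit any further improvement. They start from a classical interpolation identity on grids; compare the decompositions of monomials in Reference [13]. We also arrange irreducibility, which is assumed in Reference [3].

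### Theorem 5 (irreducible models that are not unique)

Let $\Omega\subseteq\mathbb K$ be any alphabet of $q$ elements, and let $m\ge1$. In each case below there is an irreducible, non-unique, regular $N$-way model with loadings in $\Omega$ and all k-ranks at least 2:

1. $N=(q-1)(m+1)$ and $F\le q^m$, provided that $|\mathbb K|\ge2q$;
2. $N=(q-1)m-1$ and $F\le\lceil q^m/2\rceil$, over any field, provided that $N\ge2$.

*Proof*

For a finite set $G\subseteq\mathbb K$, put $\pi_G(x)=\prod_{y\in G\setminus\{x\}}(x-y)^{-1}$. Lagrange interpolation gives $\sum_{x\in G}\pi_G(x)x^j=0$ for $0\le j\le|G|-2$. Fix a non-zero $c\in\Omega$. Then

$$\sum_{x\in G_1\times\cdots\times G_m}\Big(\prod_i\pi_{G_i}(x_i)\Big)\big([c,x_1,\ldots,x_m]^{\mathrm T}\big)^{\otimes N}=0\qquad\text{if }N<\sum_i(|G_i|-1),\tag{13}$$

because every monomial of degree at most $N$ has degree at most $|G_i|-2$ in some $x_i$.

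In case 1, take $G_2=\cdots=G_m=\Omega$ and a set $G_1\supset\Omega$ of $2q$ elements. The $q^m$ terms with $x_1\in\Omega$ then sum to minus the sum of the other $q^m$ terms. In case 2, take every $G_i=\Omega$ and move $\lfloor q^m/2\rfloor$ terms to the other side. This gives all the required properties except possibly irreducibility.

Among the non-unique models formed from subsets of these components, with any non-zero weights, choose one with the fewest components. Call their number $n$ and their sum $\underline{\mathbf X}$. Clearly $n\ge2$. If the rank is $n$, we are done, so suppose that it is at most $n-1$.

Append a row to $\mathbf A^{(1)}$ with entry $c'\in\Omega\setminus\{c\}$ in column 1 and $c$ elsewhere. After an invertible row operation, the new row is $[1,0,\ldots,0]$ and the new array is

$$\underline{\mathbf X}'=\underline{\mathbf X}+\mathbf e\otimes\mathbf y,\qquad\mathbf y=\lambda_1\mathbf a_1^{(2)}\otimes\cdots\otimes\mathbf a_1^{(N)},$$

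where $\mathbf e$ is the new basis vector. A shortest representation of $\underline{\mathbf X}$, together with $\mathbf e\otimes\mathbf y$, has at most $n$ terms. The last term is not a component of the new model, so that model is not unique.

Suppose that $\underline{\mathbf X}'$ had a representation with at most $n-1$ terms. After scaling, one term would have first factor $\mathbf e-\mathbf w$, with $\mathbf w$ in the old space. Apply the linear map that fixes the old space and sends $\mathbf e$ to $\mathbf w$. It shows that $\underline{\mathbf X}+\mathbf w\otimes\mathbf y$ has rank at most $n-2$.

The sum of the old components $2,\ldots,n$ is therefore a sum of at most $n-2$ rank-1 terms and $-(\mathbf a_1^{(1)}+\mathbf w)\otimes\mathbf y$. This representation either has fewer than $n-1$ terms or contains a term with second factor $\mathbf a_1^{(2)}$. In both cases the smaller model is not unique, contrary to the choice of $n$. Thus the new model is irreducible. ■

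### Remark 2

For every $\Omega\subset\mathbb C$ of $q$ elements, Theorems 4 and 5 give, as $F\to\infty$,

$$(q-1)\big(1+\lfloor\log_qF\rfloor\big)<N(\Omega,F)\le\frac{2\ln F}{\gamma(q)}+O_q\big(\sqrt{\log F\log\log F}\big).$$

The ratio of the leading terms is

$$\frac{2\ln q}{\ln q+(q-1)\ln\big(q/(q-1)\big)}.$$

It equals 1 for $q=2$, which proves (3). It is about 1.15 for $q=3$, about 1.23 for $q=4$, and always below 2. For regular complex models, claim 1 of Theorem 4 and case 1 of Theorem 5 give a threshold of order $q\log F/\log q$ for all $F\ge q$, with absolute constants.

In two special cases the error term can be removed or made bounded.

### Theorem 6 (exact threshold for symmetric decompositions)

Let all loading matrices equal one matrix with distinct columns, a non-zero constant row, and at most $q$ different values in each row. If

$$N>(q-1)(1+\log_qF),\tag{14}$$

then (2) is the only representation of $\underline{\mathbf X}$ of the form $\sum_j\nu_j\mathbf b_j^{\otimes N}$ with at most $F$ non-zero terms. For every $F=q^m$ and every field with at least $2q$ elements, the conclusion can fail when (14) is an equality.

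### Theorem 7 (the field of two elements)

Let $\mathbb K=\mathrm{GF}(2)$ and $N\ge3$. Every model with all k-ranks at least 2 and $F\le2^{N-2}$ is unique over $\mathbb K$. Some irreducible model with all k-ranks at least 2 and $F\le2^N$ is not.

### Remark 3

A row with $F$ entries takes at most $F$ values. Setting $q=F$ in (14) gives $N\ge2F-1$, the Sidiropoulos–Bro threshold. Setting $q=2$ gives $F<2^{N-1}$, so example (1) lies exactly on the boundary.

## 4. CONCLUSIONS

The threshold $2F-1$ relies on an alphabet that grows with $F$. With a fixed alphabet and k-ranks at least 2, logarithmically many modes guarantee uniqueness, and for two letters the leading constant is now determined.

Three questions remain open. We have not determined the leading constant for $q\ge3$. We do not know whether (14) suffices for regular models without symmetry. Finally, our examples have small k-ranks, so they do not show that the dependence on $k$ in Theorems 3 and 4 is optimal.

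## APPENDIX: Proofs of Theorems 6 and 7

For a finite set $G$ of pairwise non-proportional non-zero vectors, let $h_G(t)$ be the rank of their $t$th tensor powers. Equivalently, $h_G(t)$ is the dimension of the space of forms of degree $t$ evaluated on $G$. Put $h_G(t)=0$ for $t<0$. By a *grid* we mean a set $\{1\}\times\Omega_1\times\cdots\times\Omega_m$ with every $|\Omega_i|=q$.

### Lemma 5 (total deficiency on a grid)

If $G$ consists of $g\ge1$ points of a grid, then

$$d(G):=\sum_{t\ge0}\big(g-h_G(t)\big)\le\tfrac12(q-1)\,g\log_qg.$$

*Proof*

The case $g=1$ is clear. Otherwise split $G$ by the values of a non-constant coordinate into sets $G_0,\ldots,G_{q-1}$ of non-increasing sizes $gp_0,\ldots,gp_{q-1}$. Repeated use of (7) gives $h_G(t)\ge\sum_jh_{G_j}(t-j)$, so

$$d(G)\le\sum_jd(G_j)+g\sum_jjp_j.$$

By induction, it remains to show that $\sum_jjp_j\le\frac12(q-1)H(p)$, where $H$ is entropy to base $q$.

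The distribution $p$ is a convex combination of the uniform distributions on $\{0,\ldots,r-1\}$, for $1\le r\le q$. For these the inequality reads $r-1\le(q-1)\log_qr$, which follows from concavity of the logarithm. Concavity of $H$ completes the proof. ■

### Proof of Theorem 6

Sharpness follows from (13), with the sets used in case 1 of Theorem 5.

For sufficiency, enlarge $\mathbb K$ to an infinite field and scale the constant row to 1. The components then lie on a grid. Suppose that there is another symmetric representation, and form the relation (8). Divide $\mathcal Z$ into the set $G$ of vectors proportional to grid points and the remainder $H$. With $g=|G|$, Lemma 3 gives

$$g\ge1,\qquad|H|\le g,\qquad g+|H|\le2F.\tag{15}$$

We bound $|H|$ from below by an argument in the manner of Ranestad and Schreyer [14]. The forms $\prod_{c\in\Omega_i}(x_i-cx_0)$ vanish simultaneously only on multiples of grid points. Some combination of them therefore vanishes on $G$ and nowhere on $H$. Multiplying it by all forms of degree $t-q$ shows that

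$$h_{\mathcal Z}(t)\ge h_G(t)+h_H(t-q).$$

For $0\le t\le N$, the evaluated forms of degree $t$ that vanish on $H$ make up a space of dimension $h_{\mathcal Z}(t)-h_H(t)$. By (8), it is orthogonal on $G$ to all forms of degree $N-t$. Its dimension is thus at most $g-h_G(N-t)$. Combining the two estimates,

$$h_G(t)+h_G(N-t)-g\le h_H(t)-h_H(t-q).$$

Sum over $0\le t\le N$. The right side telescopes to at most $q|H|$. Lemma 5 and (14) now give

$$q|H|\ge g\big(N+1-(q-1)\log_qg\big)>g\big(q-(q-1)\log_q(g/F)\big).$$

If $g\le F$, then $|H|>g$, contrary to (15). Otherwise $x=g/F$ lies in $(1,2]$. Using $q-1\le q\ln q$, we obtain

$$g+|H|>Fx(2-\ln x)\ge2F,$$

since $x(2-\ln x)$ increases on $[1,2]$. This also contradicts (15). ■

### Proof of Theorem 7

The example is case 2 of Theorem 5 with $m=N+1$.

For sufficiency, suppose that (8) holds over $\mathrm{GF}(2)$, with $n=|\mathcal A|\le F$. Choose an independent, uniformly random linear form in each mode. Say that $z$ *survives* if all $N$ forms equal 1 on its factors. By (8), the number of survivors is even.

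Let $c(a,z)$ count the modes in which $a$ and $z$ have the same factor. Distinct non-zero vectors over $\mathrm{GF}(2)$ are independent. Hence, given that $a$ survives, $z$ survives with probability $2^{c(a,z)-N}$. At least one other term must survive, so

$$2^N\le\sum_{z\ne a}2^{c(a,z)}\qquad\text{for every }a\in\mathcal A.\tag{16}$$

Distinct components agree in no mode. For fixed $b\in\mathcal B$, the numbers $c(a,b)$ therefore sum to at most $N$, and each is at most $N-1$. By convexity, $\sum_a(2^{c(a,b)}-1)\le2^{N-1}$. Summing (16) over $a$ and using $|\mathcal B|\le n$ gives

$$n2^N\le n(n-1)+n(n+2^{N-1}).$$

Thus $F\ge n>2^{N-2}$. ■

## REFERENCES

1. Glynn DG. The permanent of a square matrix. *Eur. J. Combin.* 2010; **31**: 1887–1891.
2. Kruskal JB. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 1977; **18**: 95–138.
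3. Sidiropoulos ND, Bro R. On the uniqueness of multilinear decomposition of *N*-way arrays. *J. Chemometrics* 2000; **14**: 229–239.
4. Derksen H. Kruskal's uniqueness inequality is sharp. *Linear Algebra Appl.* 2013; **438**: 708–712.
5. Chiantini L, Ottaviani G, Vannieuwenhoven N. Effective criteria for specific identifiability of tensors and forms. *SIAM J. Matrix Anal. Appl.* 2017; **38**: 656–681.
6. Lovitz B, Petrov F. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 2023; **11**: e27. Theorem numbers refer to arXiv:2103.15633.
7. Bocci C, Chiantini L, Ottaviani G. Refined methods for the identifiability of tensors. *Ann. Mat. Pura Appl.* 2014; **193**: 1691–1702.
8. Chen S, Moitra A. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *Proc. 51st ACM Symp. on Theory of Computing*, 2019; arXiv:1803.06521.
9. Keevash P, Sudakov B. Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. *SIAM J. Discrete Math.* 2005; **18**: 713–727.
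10. Ben-Eliezer I, Hod R, Lovett S. Random low-degree polynomials are hard to approximate. *Comput. Complexity* 2012; **21**: 63–81.
11. Petridis G. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica* 2012; **32**: 721–733.
12. Lecouvey C. Plünnecke and Kneser type theorems for dimension estimates. *Combinatorica* 2014; **34**: 331–358.
13. Buczyńska W, Buczyński J, Teitler Z. Waring decompositions of monomials. *J. Algebra* 2013; **378**: 45–57.
14. Ranestad K, Schreyer F-O. On the rank of a symmetric form. *J. Algebra* 2011; **346**: 340–342.
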